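\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cR}{\mathcal R}
\newcommand{\bR}{\bar{\mathcal R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cJ}{\mathcal J}
\newcommand{\sgn}{\operatorname{sgn}}
\begin{document}

\begin{center}
{\large\bf TOTAL-EFFECT TEST CAN REJECT FULL MEDIATION\\[2pt]
WITH PROBABILITY APPROACHING $\bm{1-\alpha}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
\noindent{\it Abstract}. The causal-steps procedure accepts mediation only
after the total effect has passed a level-$\alpha$ test. Han, Zhang, Zhao and
Deng proved that there are data sets on which this requirement discards
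indirect-only, or ``full'', mediation. Their proofs cover least squares with the
$F$-test and, in large samples, the Sobel test. They did not determine the
probability of the error, treated the LAD-$Z$ test by simulation, and left the
bootstrap open. This study 1) proves that under the $F$- and Sobel tests the
largest probability of the error is
$1-\alpha-\{\phi(z_{\alpha/2})+o(1)\}\,n^{-1/2}\log n$, and finds the sharp
rate for each sub-type; 2) proves that the limit $1-\alpha$ also holds for the
percentile bootstrap and the LAD-$Z$ test, without normality, and identifies
all parameter sequences that attain it; 3) settles complementary and competitive
mediation for these two tests in large samples; 4) shows that, for normal errors
and $\alpha\le0.3$, the best of all valid total-effect tests lowers the limit
only to $1-2\alpha$.
\end{quotation}

\section{Introduction}

A study reports \emph{indirect-only} mediation when the path from $X$ through $M$
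to $Y$ is significant and the direct path is not. Under the causal steps of
\citet{BK}, the finding is discarded unless the total effect of $X$ on $Y$ is
significant too. The main theorem of \citet{Han} says that this extra requirement
can change the conclusion: the set of data on which it does so is not empty.

A non-empty set may have negligible probability, and it may be peculiar to one
test. To judge the requirement, we need to know how often it discards mediation
that is really present, and whether another test would do better.

This study has four tasks. 1) Find the largest probability of the error under the
$F$- and Sobel tests, with sharp rates for both sub-types
(Theorems~\ref{t:finite} and~\ref{t:rate}). 2) Extend the limit to the
percentile bootstrap and the LAD-$Z$ test, with a necessary and sufficient
condition for reaching it (Theorem~\ref{t:all}). 3) Determine the role of the
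total-effect test for the other two types of mediation under these tests
(Theorem~\ref{t:other}). 4) Minimize the error over all valid total-effect tests
(Theorem~\ref{t:minimax}). At $\alpha=0.05$, the worst-case probability tends to
$95\%$ for each of the four procedures, and to $90\%$ for the best possible
total-effect test.

\section{Earlier Work on Total-Effect Test for Full Mediation}

We use the model of \citet{BK},
\begin{equation}\label{e:model}
M=i_M+aX+\varepsilon_M,\qquad Y=i_Y+bM+dX+\varepsilon_Y .
\end{equation}
Its indirect, direct and total effects are $ab$, $d$ and $c=ab+d$. In the
typology of \citet{Zhao}, mediation with a significant direct effect is
\emph{complementary} or \emph{competitive} according as the direct and indirect
effects agree or differ in sign. The work closest to ours falls into three groups.

\textit{1) Geometry of rejection regions.} \citet{Jiang} introduced the
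coordinates used below and proved that, under $F$-tests, complementary mediation
forces a significant total effect. They obtained an asymptotic version for the
Sobel test. \citet{Han} proved that indirect-only mediation can coexist with a
non-significant total effect under $F$-tests (their Theorem~2) and under the Sobel
test for large $n$ (their Theorem~3). They proved the analogous statements for
competitive mediation. Both papers study least absolute deviation (LAD)
estimation by simulation only, and the second names the bootstrap as a problem
for future research.

\textit{2) Comparisons of power.} \citet{KJ} observed that when $d=0$ the test of
$ab$ can be far more powerful than the test of $c$; see also \citet{OM}.
\citet{Wang} explained this through limiting distributions and non-centralities.
That power gap is the mechanism behind our results. Our subject is the joint
outcome of three dependent tests, and its supremum over all parameter values.

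\textit{3) Tests of a product near the origin.} \citet{He} analyzed
$\hat a\hat b$ under local parameters, including its rate $n$ and the
inconsistency of the ordinary bootstrap at $a=b=0$. \citet{MMS} studied a
bootstrap test of whether two parameters have the same sign. It is a one-sided
counterpart of the bootstrap region in Lemma~\ref{l:limit} below.

Section~3 sets up the problem. Section~4 treats the $F$- and Sobel tests,
Section~5 adds the bootstrap and LAD, and Section~6 treats arbitrary total-effect
tests. Section~7 concludes. Proofs not given in the text are in the
Supplementary Material.

\section{A Probabilistic Perspective on the Rejection Regions}

\subsection{Events of Erroneous Rejection}

Fix $\alpha\in(0,1)$. Let $\cR_{a\times b}$, $\cR_d$ and $\cR_c$ be the rejection
regions of the three tests, and let a bar denote a complement. Indirect-only
mediation is found and then discarded on the event
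\[
\cE=\cR_{a\times b}\cap\bR_d\cap\bR_c .
\]
Its \emph{directionally complementary} and \emph{directionally competitive}
sub-types are
\[
\cE_+=\cE\cap\{\hat a\hat b\hat d>0\},\qquad
\cE_-=\cE\cap\{\hat a\hat b\hat d<0\}.
\]
Let $\Theta$ be the whole parameter space and $\Theta_0=\{ab\ne0,\ d=0\}$. On
$\Theta_0$ full mediation is true, so $\cE$ is an error in the literal sense.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function.
Let $z=z_{\alpha/2}$ and $t_\nu$ be the upper $\alpha/2$ quantiles of $N(0,1)$ and
of Student's law with $\nu$ degrees of freedom. Recall that $t_\nu$ decreases
strictly to $z$ and that $t_\nu=z+O(1/\nu)$. We use two sampling conditions.

\begin{description}
\item[(A1)] The vector $\bm X$ is fixed and non-constant, $n\ge4$, and all errors
are independent, with $\varepsilon_M\sim N(0,\sigma_M^2)$ and
$\varepsilon_Y\sim N(0,\sigma_Y^2)$.
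\item[(A2)] The triples $(X,\varepsilon_M,\varepsilon_Y)$ are i.i.d.\ from a fixed
law. Its components are independent, with mean zero, variance one and finite
fourth moments. When LAD is used, both errors also have symmetric, positive,
bounded and continuous densities.
\end{description}
The means and variances in (A2) only fix the units of measurement.

\subsection{Four Frameworks for Testing the Effects}

Let $T_a,T_b,T_d,T_c$ be the estimates divided by their standard errors. The
estimate $\hat c$ comes from regressing $Y$ on $(1,X)$. The first three frameworks
use least squares estimation (LSE).

\textit{LSE-$F$.} Here $\cR_d=\{|T_d|>t_{n-3}\}$, $\cR_c=\{|T_c|>t_{n-2}\}$ and
$\cR_{a\times b}=\{|T_a|>t_{n-2},\,|T_b|>t_{n-3}\}$.

\textit{LSE-Sobel.} The regions $\cR_d$ and $\cR_c$ are the same, and
$\cR_{a\times b}=\{T_a^{-2}+T_b^{-2}<z^{-2}\}$.

\textit{LSE-bootstrap.} Cases are resampled with replacement, and $P^*$ denotes
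the resampling law. For $\vartheta\in\{ab,d,c\}$, the percentile test rejects if
$\min\{P^*(\hat\vartheta^*\le0),P^*(\hat\vartheta^*\ge0)\}<\alpha/2$.

\textit{LAD-$Z$.} The three regressions are fitted by LAD and each $|T|$ is
compared with $z$. The region $\cR_{a\times b}$ requires both $a$ and $b$ to be
significant. For a design matrix $\mathcal X$, the estimated covariance is
$(2\hat f)^{-2}(\mathcal X^T\mathcal X)^{-1}$, where $\hat f$ estimates the error
density at zero. For definiteness, $\hat f$ is the fraction of LAD residuals in
$[-h_n\hat s,h_n\hat s]$ divided by $2h_n\hat s$. Here $\hat s$ is the least
squares residual standard deviation, $h_n\to0$ and $\sqrt n\,h_n\to\infty$.

Samples and resamples of deficient rank have vanishing probability and may be
handled in any way.

\subsection{Distribution of the Transformed Data}

Assume (A1) and use LSE-$F$ or LSE-Sobel. As in \citet{Jiang}, apply the
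Gram--Schmidt process to $\bm1,\bm X,\bm M/\sigma_M,\bm Y/\sigma_Y$. The last
three vectors get coordinates $(x_1,x_2)$, $(m_1,m_2,m_3)$ and
$(y_1,y_2,y_3,y_4)$, with $x_2,m_3,y_4>0$. We keep the signs and put
\[
r=\frac{m_2}{m_3},\qquad v=\frac{y_2-ry_3}{\sqrt{1+r^2}},\qquad
w=\frac{ry_2+y_3}{\sqrt{1+r^2}} .
\]
Least squares in these coordinates gives
\[
T_a=\sqrt{n-2}\,r,\quad T_b=\frac{\sqrt{n-3}\,y_3}{y_4},\quad
T_d=\frac{\sqrt{n-3}\,v}{y_4},\quad
T_c=\frac{\sqrt{n-2}\,y_2}{(y_3^2+y_4^2)^{1/2}} .
\]
Put $r_0=t_{n-2}/\sqrt{n-2}$, $p_0=t_{n-3}/\sqrt{n-3}$, and
\[
H=ry_3,\qquad C=r_0(y_3^2+y_4^2)^{1/2},\qquad D=p_0y_4\sqrt{1+r^2}.
\]
Both acceptance regions are then intervals for the same coordinate:
\begin{equation}\label{e:int}
\bR_c=\{|y_2|\le C\},\qquad \bR_d=\{|y_2-H|\le D\}.
\end{equation}
In both frameworks, $\cR_{a\times b}$ is contained in $\{\min(|T_a|,|T_b|)>z\}$,
and for large $n$ it contains $\{\min(|T_a|,|T_b|)>2z\}$. The law of the
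coordinates is a form of Bartlett's decomposition.

\begin{lemma}\label{l:law}
Assume (A1). Put $\mu=ax_2/\sigma_M$, $\beta=b\sigma_M/\sigma_Y$ and
$\eta=dx_2/\sigma_Y$. Then
\[
m_2=\mu+Z_1,\qquad y_2=\beta m_2+\eta+Z_2,\qquad y_3=\beta m_3+Z_3,
\]
where $Z_1,Z_2,Z_3\sim N(0,1)$, $m_3^2\sim\chi^2_{n-2}$ and $y_4^2\sim\chi^2_{n-3}$
are independent. We have $P(\bR_d\mid\bm M)\le1-\alpha$, with equality if $d=0$.
If $d=0$, then given $\bm M$ the variables $v\sim N(0,1)$,
$w\sim N(\beta(m_2^2+m_3^2)^{1/2},1)$ and $y_4$ are independent.
\end{lemma}

\section{Total-Effect Test Can Reject Indirect-Only Mediation with Probability
Near $1-\alpha$}

We begin with a fixed sample size. Since $T_a$ is a function of $\bm M$,
Lemma~\ref{l:law} gives
\begin{equation}\label{e:cap}
P(\cE)\le(1-\alpha)P(|T_a|>z)<1-\alpha .
\end{equation}
The lemma also shows that every non-empty open set of values of
$(m_2,m_3,y_2,y_3,y_4)$ has positive probability. Set $m_3=y_4=1$. Because
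$t_{n-2}>z$, we can choose $y_3>p_0$ so large that
$t_{n-2}^{-2}+T_b^{-2}<z^{-2}$. Then choose $r\in(r_0,C/y_3)$. Both tests of $ab$
reject, and $0<H<C$. By \eqref{e:int}, taking $y_2$ slightly above $H$ gives an
interior point of $\cE_+$, and taking it slightly below gives one of $\cE_-$.

To compare the sub-types, let $\rho$ be the reflection that sends $v$ to $-v$ and
fixes $(m_2,m_3,w,y_4)$. It preserves probability when $d=0$. It leaves $T_a$,
$|T_d|$ and $y_2^2+y_3^2$ unchanged, and sends $y_3$ to
\begin{equation}\label{e:refl}
y_3'=y_3+2rv/\sqrt{1+r^2}.
\end{equation}
Suppose $\hat a\hat b\hat d>0$, that is, $ry_3v>0$. Then $y_3'$ has the sign of
$y_3$ and a larger absolute value. So $\rho$ strictly increases $|T_b|$, strictly
decreases $|T_c|$, and makes $\hat a\hat b\hat d$ negative. Hence
$\rho\cE_+\subset\cE_-$, and also
\begin{equation}\label{e:half}
P(\bR_d\cap\{\hat a\hat b\hat d>0\})\le(1-\alpha)/2\qquad\text{if }d=0 .
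\end{equation}
In the construction above, now take $r$ so near $C/y_3$ that $C<H+D$, and take
$y_2=C$. This point is reflected into the interior of $\cE_-$, and so are the
nearby points of the open set $\cR_c$. Thus $\cE_-\setminus\rho\cE_+$ has an
interior point. We have proved the following.

\begin{theorem}\label{t:finite}
Assume (A1) and use LSE-$F$ or LSE-Sobel. For every $n\ge4$, every
$\alpha\in(0,1)$ and every parameter value, $P(\cE_+)>0$, $P(\cE_-)>0$ and
$P(\cE)<1-\alpha$. If $d=0$, then $P(\cE_+)<P(\cE_-)$.
\end{theorem}

This contains Theorems~2 and~3 of \citet{Han} and removes the sample-size
restriction from the latter. Their plots and simulations suggested that the
competitive sub-type is more prone to the error. The last assertion proves an
unconditional form of this under full mediation. Our main theorem determines how
large the probabilities can be.

\begin{theorem}\label{t:rate}
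Assume (A1) and use LSE-$F$ or LSE-Sobel. For every $\alpha\in(0,1)$, as
$n\to\infty$,
\begin{align}
\sup_{\Theta_0}P(\cE)&=1-\alpha-\{\phi(z)+o(1)\}\frac{\log n}{\sqrt n},
\label{e:r1}\\
\sup_{\Theta_0}P(\cE_+)&=\frac{1-\alpha}2-\{\phi(z)+o(1)\}\frac{\log n}{\sqrt n},
\label{e:r2}\\
\sup_{\Theta_0}P(\cE_-)&=\frac{1-\alpha}2
-\exp\big[-\{3-2\sqrt2+o(1)\}\,z\sqrt n\,\big].\label{e:r3}
\end{align}
Formula \eqref{e:r1} also holds with $\Theta$ in place of $\Theta_0$.
\end{theorem}

By Lemma~\ref{l:law}, the suprema do not depend on $\bm X$. The rates can be
read from the approximation $T_c\approx T_d+T_aT_b/\sqrt n$ for small paths. The
test of $ab$ needs $T_a$ and $T_b$ to be large, while agreement between the other
two tests needs $T_aT_b/\sqrt n$ to be small. The best balance has both near
$\sqrt{\log n}$. On $\cE_-$ the two terms have opposite signs, so $T_aT_b$ may grow
to $z\sqrt n$ at no cost. The constant $3-2\sqrt2$ is half the squared inradius of
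the region $\{x>0,\ y>0,\ xy<1\}$.

\section{Bootstrap and LAD Tests Share the Same Error}

We now assume (A2) and let $(a,b,d)$ depend on $n$ in an arbitrary way. As in
\citet{AG}, uniform statements follow by passing to subsequences. Every sequence
has a subsequence along which
\begin{equation}\label{e:seq}
\Big(\sqrt n\,a,\ \sqrt n\,b,\ \frac{\sqrt n\,d}{\sqrt{1+a^2}},\
\frac{\sqrt n\,c}{\sqrt{1+b^2}},\ \arctan a,\ \arctan b\Big)
\to(A,B,\Delta,\Gamma,\theta_a,\theta_b),
\end{equation}
where the first four limits may be infinite.

Put $e_\theta=\varepsilon_M\sin\theta+\varepsilon_Y\cos\theta$. For LSE, let
$\psi(x)=x$ and $\tau_\theta=1$. For LAD, let $\psi=\sgn$ and
$\tau_\theta=1/\{2f_\theta(0)\}$, where $f_\theta$ is the density of $e_\theta$.
Let $(W_1,\dots,W_4)$ be centered normal with the covariance matrix of
\begin{equation}\label{e:scores}
\big(X\psi(\varepsilon_M),\ X\psi(\varepsilon_Y),\
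\varepsilon_M\psi(\varepsilon_Y),\ X\psi(e_{\theta_b})\big).
\end{equation}
Each $W_j$ has variance one. The first three are independent, $W_3$ is independent
of $W_4$, and $W_4=W_2$ if $\theta_b=0$. Define
\begin{align*}
U_a&=A/\tau_{\pi/2}+W_1,& U_d&=\Delta/\tau_0+W_2\cos\theta_a-W_3\sin\theta_a,\\
U_b&=B/\tau_0+W_3,& U_c&=\Gamma/\tau_{\theta_b}+W_4 .
\end{align*}
With $\Psi=2\Phi-1$, define a continuous function on $[-\infty,\infty]^2$ by
\[
k(x,y)=\begin{cases}
\min(|x|,|y|)&\text{for LSE-$F$ and LAD-$Z$},\\
(x^{-2}+y^{-2})^{-1/2}&\text{for LSE-Sobel},\\
\Psi^{-1}\{\Psi(|x|)\Psi(|y|)\}&\text{for LSE-bootstrap}.
\end{cases}
\]
In each case $k\le\min(|x|,|y|)$, and $k=\infty$ when both arguments are infinite.

\begin{lemma}\label{l:limit}
Assume (A2) and \eqref{e:seq}. In each framework, $(T_a,T_b,T_d,T_c)$ and the
indicators of $\cR_{a\times b}$, $\cR_d$, $\cR_c$ converge jointly in distribution
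to $(U_a,U_b,U_d,U_c)$ and the indicators of $\{k(U_a,U_b)>z\}$, $\{|U_d|>z\}$,
$\{|U_c|>z\}$.
\end{lemma}

The lemma covers the points where the bootstrap is inconsistent for
$\hat a\hat b$. It leads to the following theorem, in which $x_+=\max(x,0)$.

\begin{theorem}\label{t:all}
Assume (A2), use any of the four frameworks, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] Both $\sup_\Theta P(\cE)$ and $\sup_{\Theta_0}P(\cE)$ tend to $1-\alpha$.
\item[(ii)] Along a sequence of parameters, $P(\cE)\to1-\alpha$ if and only if
\begin{equation}\label{e:iff}
\sqrt n\min(|a|,|b|)\to\infty\quad\text{and}\quad\sqrt n\max(|ab|,|d|)\to0 .
\end{equation}
\item[(iii)] If $d=0$, $\sqrt n\min(|a|,|b|)\to\infty$ and
$\sqrt n\,|ab|/\tau_0\to\delta\in[0,\infty]$, then
\[
P(\cE)\to\{\Phi(z-\delta)-\alpha/2\}_+,\qquad
P(\cE_+)\to\{\Phi(z-\delta)-1/2\}_+ .
\]
\end{enumerate}
\end{theorem}

For example, $a=b=n^{-\gamma}$ and $d=0$ give the worst case exactly when
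$1/4<\gamma<1/2$. In part (iii), the complementary sub-type disappears at
$\delta=z$, while the competitive one persists until $\delta=2z$.

The lemma also covers the other two types of mediation. Let
\[
\cK_\pm=\cR_{a\times b}\cap\cR_d\cap\bR_c\cap\{\pm\hat a\hat b\hat d>0\}
\]
be the events that complementary ($+$) or competitive ($-$) mediation is found and
then discarded.

\begin{theorem}\label{t:other}
Assume (A2) and let $\alpha\in(0,1)$. In all four frameworks,
$\sup_\Theta P(\cK_-)\to1-\alpha$. In the three LSE frameworks,
$\sup_\Theta P(\cK_+)\to0$. In the LAD-$Z$ framework,
$\liminf_n\sup_\Theta P(\cK_+)>0$.
\end{theorem}

For $\cK_+$, the new cases are the bootstrap and LAD-$Z$.

\section{No Valid Total-Effect Test Avoids the Error}

One might hope to save the causal steps with a better test of $c=0$, perhaps one
that uses the mediator. Let $\Omega_n$ be the class of all tests $\omega$, that
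is, measurable functions of the whole data with values in $[0,1]$, such that
$E\omega\le\alpha$ whenever $c=0$. The smallest achievable worst-case error is
\[
V_n=\inf_{\omega\in\Omega_n}\ \sup_{\Theta_0}\
E\big[(1-\omega)\,1_{\cR_{a\times b}\cap\bR_d}\big].
\]

\begin{theorem}\label{t:minimax}
Assume (A2) with normal errors, and take $\cR_{a\times b}$ and $\cR_d$ from any of
the four frameworks. Then $\liminf_nV_n\ge1-2\alpha$ for every $\alpha$. If
$\alpha\le0.3$, then $V_n\to1-2\alpha$.
\end{theorem}

The test that attains $1-2\alpha$ rejects only on a bounded interval of values of
$T_d$. It shows that the bound is exact and is not meant for practical use.

\section{Conclusions and Discussions}

\subsection{Main Findings}

Table~\ref{tab} puts a probability on each verdict in the summary table of
\citet{Han} and adds the bootstrap. For indirect-only mediation, the error they
showed to be possible can be, in the limit, as frequent as a non-significant
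direct effect.

\begin{table}[ht]
\centering
\caption{Worst-case probability, as $n\to\infty$, that mediation is found and then
discarded by the total-effect test.}\label{tab}
\medskip
\begin{tabular}{lccc}
\hline
&Complementary&Competitive&Indirect-only\\
\hline
LSE-$F$&$0$&$1-\alpha$&$1-\alpha$\\
LSE-Sobel&$0$&$1-\alpha$&$1-\alpha$\\
LSE-bootstrap&$0$&$1-\alpha$&$1-\alpha$\\
LAD-$Z$&bounded away from $0$&$1-\alpha$&$1-\alpha$\\
\hline
\end{tabular}
\end{table}

\subsection{Implications}

At a fixed point of $\Theta_0$, the error vanishes as $n$ grows. A larger study,
however, also detects smaller paths, and \eqref{e:iff} shows that the error moves
to those. Theorem~\ref{t:minimax} shows that this is a cost of requiring a
significant total effect at all, whichever valid test is used.

\subsection{Future Research}

The bootstrap and LAD results are limits, and we have not found their rates.
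Bias-corrected bootstrap intervals and multiple mediators are not covered. The
remainders in Theorem~\ref{t:rate} may decay slowly, so numerical values at a
given $n$ should be computed from Lemma~\ref{l:law}.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Technical Proofs}

The letter $\kappa$ denotes a positive constant, not depending on $n$, whose value
may change.

\subsection{Proof of Lemma~\ref{l:law}}

The first two Gram--Schmidt directions are fixed. The coordinate $Z_1$ of
$\bm\varepsilon_M/\sigma_M$ along the second is independent of the length $m_3$ of
its projection on the remaining $n-2$ dimensions. Given $\bm M$, the third
direction is fixed too. The coordinates $Z_2,Z_3$ of $\bm\varepsilon_Y/\sigma_Y$
and its residual length $y_4$ are then independent, with the stated laws.

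The pair $(v,w)$ is a rotation of $(y_2,y_3)$. So, given $\bm M$, it is normal with
identity covariance and independent of $y_4$. The mean of $v$ is
$\eta/\sqrt{1+r^2}$, and the mean of $w$ is $\beta(m_2^2+m_3^2)^{1/2}$ when
$\eta=0$. For $Z\sim N(0,1)$, we have
\begin{equation}\label{e:shift}
e^{-m^2/2}P(|Z|\le x)\le P(|Z+m|\le x)\le P(|Z|\le x).
\end{equation}
The first inequality follows from $\cosh\ge1$ and the second from unimodality.
The second gives the bound on $P(\bR_d\mid\bm M)$. \qed

\subsection{Proof of Theorem~\ref{t:rate}}

Changing the sign of $X$ or $Y$ preserves $\cE$ and $\cE_\pm$, so we take
$\mu,\beta\ge0$. Put $\ell_n=n^{-1/2}\log n$ and
$\mathcal F=\sigma(m_2,m_3,y_3,y_4)$. The variables $H,C,D$ are
$\mathcal F$-measurable, and $y_2\sim N(\beta m_2+\eta,1)$ given $\mathcal F$. We
use the Gaussian concentration bounds $P(|Z|>x)\le2e^{-x^2/2}$ and
$P(|\chi_\nu-\sqrt\nu|>1+x)\le2e^{-x^2/2}$. Fix $\epsilon\in(0,1/2)$. Each step
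that uses $\epsilon$ is completed by letting $\epsilon\downarrow0$.

\medskip\noindent\textbf{Step 1: lower bounds in \eqref{e:r1} and \eqref{e:r2}.}
Take $\eta=0$ and $\mu=\sqrt n\beta=(1+\epsilon)\sqrt{\log n}$. The event
\[
\cG=\big\{|Z_1|,|Z_3|\le\sqrt{\log n},\ \ |m_3-\sqrt n|,|y_4-\sqrt n|\le\log n\big\}
\]
has $P(\bar\cG)=O(n^{-1/2})=o(\ell_n)$. For large $n$, both $m_2$ and $y_3$ lie
between $(\epsilon/2)\sqrt{\log n}$ and $3\sqrt{\log n}$ on $\cG$. Hence
$\cG\subset\cR_{a\times b}$, and uniformly on $\cG$,
\[
0<H=o(1),\quad\beta m_2=o(1),\quad C,D=z+o(1),\quad|C-D|=O(n^{-1}\log n).
\]
The set $[H-D,H+D]\setminus[-C,C]$ has length at most $H+2|C-D|$ and lies within
$o(1)$ of $\{-z,z\}$. Since $m_2$ and $y_3$ are independent,
\[
E(H1_\cG)\le\{1+o(1)\}n^{-1/2}E|m_2|\,E|y_3|\le\{1+o(1)\}n^{-1/2}(\mu+1)^2 .
\]
Conditioning on $\mathcal F$ therefore gives
\[
P(\bar\cG)+P(\cG\cap\bR_d\cap\cR_c)\le\{(1+\epsilon)^2\phi(z)+o(1)\}\ell_n .
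\]
Subtracting this from $P(\bR_d)=1-\alpha$ gives a lower bound for $P(\cE)$.
Subtracting it from $P(\bR_d\cap\{v>0\})=(1-\alpha)/2$ gives one for $P(\cE_+)$.

\medskip\noindent\textbf{Step 2: near the supremum, neither path can be too weak.}
Consider any sequence in $\Theta$ with $g_n:=1-\alpha-P(\cE)=O(\ell_n)$. We claim
that
\begin{equation}\label{e:large}
\min(\mu^2,n\beta^2)\ge\{1-o(1)\}\log n .
\end{equation}
By \eqref{e:cap} and \eqref{e:shift},
\begin{equation}\label{e:weak}
\frac{g_n}{1-\alpha}\ge P(|T_a|\le z)\ge P(|m_2|\le z)P(m_3^2\ge n)
\ge\kappa e^{-\mu^2/2}.
\end{equation}
This proves the claim for $\mu$. For $\beta$, we may assume $\beta\le1$. Let
$y_2^0=\beta Z_1+Z_2$ be $y_2$ minus its mean. It is independent of $(y_3,y_4)$.
Also $P(|y_2^0|\le C)=1-\alpha$, because the total-effect test has exact level
$\alpha$ when $c=0$. Conditioning on $(y_3,y_4)$ and using \eqref{e:shift} gives
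$P(\cE)\le P(|T_b|>z,\ |y_2^0|\le C)$. Hence
\[
g_n\ge P(|T_b|\le z,\ |y_2^0|\le C)
\ge P(m_3^2\le n\le y_4^2,\ |y_3|\le z,\ |y_2^0|\le z)\ge\kappa e^{-n\beta^2/2},
\]
and \eqref{e:large} follows.

\medskip\noindent\textbf{Step 3: upper bounds in \eqref{e:r1} and \eqref{e:r2}.}
Keep the sequence of Step~2 and put $\delta=\mu\beta$. By \eqref{e:large},
$\delta\ge\{1-o(1)\}\ell_n$. The ratios $m_2/\mu$, $y_3/(\sqrt n\beta)$,
$m_3/\sqrt n$ and $y_4/\sqrt n$ tend to one in probability, and so does $H/\delta$.
Moreover,
\[
|C-r_0y_4|\le r_0|y_3|=O_P(\delta/\mu),\qquad
|D-p_0y_4|\le p_0y_4|r|=O_P\{\delta/(\sqrt n\beta)\},
\]
and $(p_0-r_0)y_4=O_P(1/n)$. Therefore
\[
C-D=o_P(\delta),\qquad C=z+o_P(1+\delta).
\]
On $\cE$ we have $|H|\le C+D$, and $P(\cE)\to1-\alpha>0$. So $\delta$ is bounded,
and $\beta=\delta/\mu\to0$. It follows that $C,D\to z$ in probability and
\[
y_2-H=\eta+Z_2+o_P(1),\qquad y_2=\delta+\eta+Z_2+o_P(1).
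\]
Both $\bR_d$ and $\bR_c$ have probability at least $1-\alpha-o(1)$. This forces
$\eta\to0$ and $\delta+\eta\to0$, so $\delta\to0$.

With probability tending to one, $0<H<C<H+D$. On this $\mathcal F$-measurable
event, $y_2\in(C,H+D]$ implies $\bR_d$, $\cR_c$ and $\hat a\hat b\hat d>0$. The
conditional probability of that interval is $\{\phi(z)+o_P(1)\}\delta$. By Fatou's
lemma,
\begin{equation}\label{e:loss}
P(\bR_d\cap\cR_c\cap\{\hat a\hat b\hat d>0\})\ge\{\phi(z)-o(1)\}\delta
\ge\{\phi(z)-o(1)\}\ell_n .
\end{equation}

By Step~1, any sequence within $1/n$ of $\sup_\Theta P(\cE)$ has $g_n=O(\ell_n)$.
Subtracting \eqref{e:loss} from $P(\bR_d)\le1-\alpha$ completes \eqref{e:r1}, for
both $\Theta$ and $\Theta_0$. A sequence in $\Theta_0$ within $1/n$ of
$\sup_{\Theta_0}P(\cE_+)$ also has $g_n=O(\ell_n)$, since $P(\cE)\ge2P(\cE_+)$ by
Theorem~\ref{t:finite}. Subtracting \eqref{e:loss} from \eqref{e:half} completes
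\eqref{e:r2}.

\medskip\noindent\textbf{Step 4: lower bound in \eqref{e:r3}.}
Put $L=(z\sqrt n)^{1/2}$ and $\lambda=2-\sqrt2$. Then
\[
\lambda+\lambda/\sqrt2=1,\qquad\lambda^2/2=(1-\lambda)^2=3-2\sqrt2 .
\]
Take $\eta=0$ and $\mu=\sqrt n\beta=\lambda L$, and now let
\[
\cG=\big\{Z_1^2+Z_3^2\le(\lambda-\epsilon)^2L^2,\ \
|m_3-\sqrt n|,|y_4-\sqrt n|\le n^{1/3}\big\}.
\]
For large $n$, $P(\bar\cG)\le2\exp\{-(\lambda-\epsilon)^2L^2/2\}$. Uniformly on
$\cG$, we have $C,D=z+o(1)$,
\[
\min(m_2,y_3)\ge\{\epsilon-o(1)\}L,\qquad
(m_2+y_3)/2\le\{1-\epsilon/\sqrt2+o(1)\}L .
\]
Thus $\cG\subset\cR_{a\times b}$, and
$\epsilon^2z-o(1)\le H\le(1-\epsilon/\sqrt2)^2z+o(1)$ on $\cG$. For large $n$ this
gives $[H-D,H]\subset[-C,C]$. Hence $\cG\cap\bR_d\cap\{v<0\}\subset\cE_-$, and
$P(\cE_-)\ge(1-\alpha)/2-P(\bar\cG)$.

\medskip\noindent\textbf{Step 5: upper bound in \eqref{e:r3}.}
Consider any sequence in $\Theta_0$. We may pass to subsequences and assume
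$P(\cE_-)\ge(1-\alpha)/4$. The non-centrality $\mu\beta/\sqrt{1+\beta^2}$ of $T_c$
is then bounded. In particular,
\begin{equation}\label{e:bdd}
\mu\beta=O(1)\quad\text{if }\mu\to\infty .
\end{equation}
Let $\cN=\bR_d\setminus(\cE_-\cup\rho\cE_-)$ and $\cJ=\cE_-\cap\rho\cE_-$. Since
$\rho$ preserves both $\bR_d$ and probability,
\begin{equation}\label{e:NJ}
1-\alpha-2P(\cE_-)=P(\cN)-P(\cJ).
\end{equation}
We bound $P(\cN)$ from below in three cases.

\textit{Case 1: $\mu\le\lambda L$.} The set $\cN$ contains
$\bR_d\cap\{|T_a|\le z\}$. By Lemma~\ref{l:law} and the last two inequalities of
\eqref{e:weak}, $P(\cN)\ge\kappa e^{-\lambda^2L^2/2}$.

\textit{Case 2: $\mu>\lambda L\ge\sqrt n\beta$.} If $|v|,|w|\le z/2$ and
$y_4^2\ge n$, then a point and its reflection both have $|T_b|,|T_d|\le z$. So the
point lies in $\cN$. On $\{|Z_1|\le1,\ m_3^2\le n\}$, the squared conditional mean
of $w$ is at most $n\beta^2+O(1)$, by \eqref{e:bdd}. Thus \eqref{e:shift} gives
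$P(\cN)\ge\kappa e^{-n\beta^2/2}\ge\kappa e^{-\lambda^2L^2/2}$.

\textit{Case 3: $\min(\mu,\sqrt n\beta)>\lambda L$.} By \eqref{e:bdd}, both $\mu$
and $\sqrt n\beta$ are $O(L)$. Put $x=(1-\lambda+\epsilon)L$ and
$Z_4=w-E(w\mid\bm M)$. The event
\[
Z_1,Z_4\in[x,x+1],\qquad|v|\le\epsilon z,\qquad|m_3-\sqrt n|,|y_4-\sqrt n|\le1
\]
has probability at least $\kappa e^{-(x+1)^2}$, and it lies in $\bR_d$ for large
$n$. On it, $m_2$ and $w$ are $O(L)$ and at least $\{1+\epsilon-o(1)\}L$. So
$r=o(1)$, and at the point and at its reflection we have $C=z+o(1)$ and
\[
y_2=\frac{rw\pm v}{\sqrt{1+r^2}}\ge\{(1+\epsilon)^2-\epsilon-o(1)\}z>C .
\]
Both points lie in $\cR_c$, so the event is contained in $\cN$.

In all cases, $P(\cN)\ge\exp[-\{3-2\sqrt2+o(1)\}L^2]$. By \eqref{e:NJ}, it remains
to show that $P(\cJ)=o\{P(\cN)\}$. On $\cJ$, the values $y_3$ and $y_3'$ have
opposite signs, and both exceed $zy_4/\sqrt{n-3}$ in absolute value. By
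\eqref{e:refl},
\[
z<\frac{|r|}{\sqrt{1+r^2}}\,|T_d|\le|T_d|\le t_{n-3}\qquad\text{on }\cJ .
\]
So $P(\cJ)\to0$, and $\cJ\subset\{|r|>1\}$ for large $n$. If $\mu\le\sqrt n/2$,
then $P(|r|>1)\le e^{-\kappa n}=o\{P(\cN)\}$. If $\mu>\sqrt n/2$, then
$\sqrt n\beta=O(1)$ by \eqref{e:bdd}, and Case~2 gives $P(\cN)\ge\kappa$. \qed

\subsection{Proof of Lemma~\ref{l:limit}}

\textbf{Removing the parameters.} Fit three auxiliary regressions, by LSE or LAD
as appropriate. Let $\xi_1$ be the slope of $\varepsilon_M$ on $(1,X)$. Let
$(\xi_2,\xi_3)$ be the slopes of $\varepsilon_Y$ on $(1,X,\varepsilon_M)$. Let
$\xi_4$ be the slope of $e_{\arctan b}$ on $(1,X)$. Equivariance gives
\begin{equation}\label{e:equi}
\hat a=a+\xi_1,\quad\hat b=b+\xi_3,\quad\hat d=d+\xi_2-a\xi_3,\quad
\hat c=c+\sqrt{1+b^2}\,\xi_4,
\end{equation}
and the estimated covariances transform accordingly.

Each auxiliary regression has regressors $\bm x_i$ with $E\bm x_i\bm x_i^T=I$. Its
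errors $e_i$ are independent of the regressors and have the form $e_{\theta_n}$,
with $\theta_n\to\theta$. We claim that its coefficient vector satisfies
\begin{equation}\label{e:lin}
\sqrt n\,\bm\xi=\tau_\theta S_n+o_P(1),\qquad
S_n=n^{-1/2}\sum_i\bm x_i\psi(e_i),
\end{equation}
and that $n$ times its estimated covariance tends in probability to
$\tau_\theta^2I$. For LSE, coefficients and residuals are linear in
$(\sin\theta_n,\cos\theta_n)$. So both claims, and $\hat s\to1$, follow from the
law of large numbers and $S_n=O_P(1)$.

\medskip\noindent\textbf{LAD.} We follow the convexity method of \citet{Pollard},
with the identity of \citet{Knight}. If $\cos\theta\ne0$, then
$f_\theta(x)=Ef_0\{(x-\varepsilon_M\sin\theta)/\cos\theta\}/|\cos\theta|$. A
symmetric formula holds if $\sin\theta\ne0$. Hence $f_\theta(x)$ is positive,
uniformly bounded and jointly continuous. For fixed $u$, put
$s_i=\bm x_i^Tu/\sqrt n$. Then
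\[
\sum_i(|e_i-s_i|-|e_i|)=-u^TS_n+\sum_iQ_i,\qquad
Q_i=2\int_0^{s_i}(1_{e_i\le t}-1_{e_i\le0})\,dt .
\]
Dominated convergence gives $nEQ_1\to f_\theta(0)|u|^2$. Since
$0\le Q_i\le2|s_i|1_{|e_i|\le|s_i|}$, we have $nEQ_1^2=O(nE|s_1|^3)\to0$. The
left side is thus a convex function of $u$ that equals
$-u^TS_n+f_\theta(0)|u|^2+o_P(1)$ for each $u$, with $S_n=O_P(1)$. Any minimizer
of such a function is $S_n/\{2f_\theta(0)\}+o_P(1)$
\citep[Basic Corollary]{HP}. This proves \eqref{e:lin}.

For fixed $s>0$, Chebyshev's inequality shows that the number of $i$ with
$|e_i|\le sh_n$ is $2nsh_n\{f_\theta(0)+o_P(1)\}$. On the event
$\sqrt n|\bm\xi|\le K$, replacing errors by residuals changes this count by at most
\[
\#\big\{i:\ \big||e_i|-sh_n\big|\le K|\bm x_i|/\sqrt n\big\}.
\]
The last count has expectation $O(\sqrt n)=o(nh_n)$. The residual count is monotone
in $s$, and $\hat s\to1$. So $\hat f\to f_\theta(0)$ in probability, which proves
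the covariance claim.

\medskip\noindent\textbf{Convergence of the statistics.} For both choices of
$\psi$, $\psi(e_{\theta_n})-\psi(e_\theta)$ has mean zero and tends to zero in mean
square. We may therefore replace $\theta_n$ by $\theta$ in $S_n$. The central limit
theorem for \eqref{e:scores} gives
$\sqrt n(\xi_1,\dots,\xi_4)\Rightarrow(W_1,\dots,W_4)$. By \eqref{e:equi},
$(T_a,T_b,T_d,T_c)\Rightarrow(U_a,U_b,U_d,U_c)$ in $[-\infty,\infty]^4$.

Each $U$ is either infinite or normal with variance one, and $U_a,U_b$ are
independent. If $|y|\ne z$, the equation $k(x,y)=z$ has at most two solutions $x$.
So each of $k(U_a,U_b)$, $|U_d|$ and $|U_c|$ equals $z$ with probability zero. The
continuous mapping theorem now proves the lemma for all frameworks except the
bootstrap.

\medskip\noindent\textbf{Bootstrap.} Let $\xi_0$ be the least squares slope of
$\varepsilon_Y$ on $(1,X)$, so that $\xi_4=(b\xi_1+\xi_0)/\sqrt{1+b^2}$. The vector
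$(\xi_0,\dots,\xi_3)$ is a fixed function of the first and second sample moments
of $(X,\varepsilon_M,\varepsilon_Y)$, smooth near their expectations. It does not
involve $(a,b,d)$. Resampling cases amounts to resampling these triples, and
\eqref{e:equi} holds in each resample of full rank.

We use the bootstrap delta method \citep[Theorems 23.4 and 23.5]{vdV}. For a
continuously differentiable function of the mean of i.i.d.\ square-integrable
vectors, it says that the conditional law of $\sqrt n$ times the bootstrap
deviation converges in probability to the normal limit of $\sqrt n$ times the
sampling error. Hence, conditionally,
$\sqrt n(\hat a^*-\hat a,\hat b^*-\hat b)$ tends to $N(0,I_2)$. Likewise,
$\sqrt n(\hat d^*-\hat d)/\sqrt{1+a^2}$ and $\sqrt n(\hat c^*-\hat c)/\sqrt{1+b^2}$
each tend to $N(0,1)$.

By P\'olya's theorem, the convergence is uniform over half-lines and translated
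quadrants. The event $\{\hat a^*\hat b^*\le0\}$ is a union of two quadrants, so
\[
P^*(\pm\hat a^*\hat b^*\le0)=\tfrac12\{1\mp\Psi(T_a)\Psi(T_b)\}+o_P(1).
\]
Similarly, $P^*(\pm\hat\vartheta^*\le0)=\Phi(\mp T_\vartheta)+o_P(1)$ for
$\vartheta\in\{d,c\}$. The three tests therefore reject when
$\Psi(|T_a|)\Psi(|T_b|)$, $\Psi(|T_d|)$ and $\Psi(|T_c|)$, respectively, exceed
$1-\alpha+o_P(1)$. Since $\Psi(z)=1-\alpha$, the continuous mapping theorem applies
again. \qed

\subsection{Proof of Theorem~\ref{t:all}}

It suffices to consider sequences satisfying \eqref{e:seq}. The variable $U_a$ is
independent of $U_d$, and $U_b$ is independent of $U_c$. By Lemma~\ref{l:limit},
\begin{equation}\label{e:two}
\lim P(\cE)\le\min\big\{P(|U_a|>z)P(|U_d|\le z),\ P(|U_b|>z)P(|U_c|\le z)\big\}
\le1-\alpha .
\end{equation}

Suppose the limit equals $1-\alpha$. Then \eqref{e:two} forces $|A|=|B|=\infty$ and
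$\Delta=\Gamma=0$. Since $ab=c-d$,
\[
\sqrt n\,|ab|=o(1+|a|+|b|).
\]
Also $|a|+|b|=o(\sqrt n\,|ab|)$, because $|A|=|B|=\infty$. Hence
$\sqrt n\,ab\to0$ and $a,b\to0$. Now $\Delta=0$ gives $\sqrt n\,d\to0$, so
\eqref{e:iff} holds.

Conversely, \eqref{e:iff} implies $a,b\to0$. Then $k(U_a,U_b)=\infty$ and
$U_c=U_d=W_2$, so the limit is $1-\alpha$. This proves (ii). Part (i) follows from
\eqref{e:two} and the choice $a=b=n^{-1/3}$, $d=0$.

In (iii), suppose first that $\delta<\infty$. Again $a,b\to0$ and
$k(U_a,U_b)=\infty$. Put $W=\sgn(AB)W_2\sim N(0,1)$. The limiting event for $\cE$
is $\{-z\le W\le z-\delta\}$, and for $\cE_+$ it is $\{0<W\le z-\delta\}$. If
$\delta=\infty$, then
$\sqrt n\,|ab|/\sqrt{1+b^2}\ge\sqrt{n/2}\,\min(|ab|,|a|)\to\infty$. So
$|U_c|=\infty$ and both limits are zero. \qed

\subsection{Proof of Theorem~\ref{t:other}}

Along any sequence \eqref{e:seq}, $\lim P(\cK_-)\le P(|U_c|\le z)\le1-\alpha$.
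Equality holds at $a=b=1$, $d=-1$.

Under LSE-$F$, $\cK_+$ contains no data of full rank. This is the theorem of
\citet{Jiang}: on $\cK_+$ we would have
$|y_2|=|H|+|y_2-H|>r_0|y_3|+p_0y_4\ge C$, contrary to \eqref{e:int}. So the
limiting event in Lemma~\ref{l:limit} has probability zero along every sequence.
The other two LSE frameworks have the same $U$ and a smaller $k$. Their limiting
events are thus null too, and $\sup_\Theta P(\cK_+)\to0$.

For LAD-$Z$, take $b=1$ and $a=d=n^{-1/2}$. Then $U_b=\infty$, and $(U_a,U_d,U_c)$
is normal with finite mean and the covariance matrix of
$(\sgn\varepsilon_M,\sgn\varepsilon_Y,\sgn(\varepsilon_M+\varepsilon_Y))$. This
centered vector takes the linearly independent values $(1,1,1)$, $(1,-1,1)$ and
$(1,-1,-1)$ with positive probability. Its covariance matrix is therefore
non-singular, and $P(\cK_+)\to P(U_a>z,\ U_d>z,\ |U_c|\le z)>0$. \qed

\subsection{Proof of Theorem~\ref{t:minimax}}

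\textbf{Lower bound.} We use Le Cam's two-point argument. Take $a=b=n^{-1/3}$, and
compare $d=0$ with $d=-ab$, where $c=0$. The two laws differ only in the
conditional mean of $\bm Y$, by $ab\bm X$. Their total variation distance is at
most $ab\,E|\bm X|\le n^{-1/6}$. So every $\omega\in\Omega_n$ has
$E\omega\le\alpha+n^{-1/6}$ at $d=0$. At that point,
$P(\cR_{a\times b}\cap\bR_d)\to1-\alpha$ by Lemma~\ref{l:limit}. Subtracting gives
$\liminf V_n\ge1-2\alpha$.

\medskip\noindent\textbf{A test that attains the bound.} Let $\alpha\le0.3$. Then
$z>1$ and $z':=\Phi^{-1}(1-3\alpha/2)>0$. Note that $\Phi(z)-\Phi(z')=\alpha$. Let
$\omega_0$ be the indicator of
\[
\min(|T_a|,|T_b|)>z,\qquad z'<\sgn(T_aT_b)\,T_d\le z .
\]
We work along sequences \eqref{e:seq} and write $S=\sgn(U_aU_b)$.

\medskip\noindent\textbf{Its level.} Let $c=0$. Changing the signs of $(a,d)$ or of
$(b,d)$ does not change the limiting rejection probability. So take $a,b\ge0$,
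which gives $\Delta\le0$.

Suppose $\theta_a=0$. Then $U_a,U_b,U_d$ are independent, and
$P(z'<U_d\le z)\le\alpha$. Put $\pi_\pm=P\{\min(|U_a|,|U_b|)>z,\ S=\pm1\}$. By the
log-concavity of $\Phi$, the ratio $\Phi(-z-m)/\Phi(z-m)$ decreases in $m$. At
$m=0$ it equals $\alpha/(2-\alpha)\le\alpha$. Hence
\[
\pi_-\le\alpha\{P(U_a\le z<U_b)+P(U_b\le z<U_a)\}\le\alpha(1-\pi_+),
\]
and $\lim E\omega_0\le\alpha\pi_++\pi_-\le\alpha$.

Suppose $\theta_a>0$. Then $A=\infty$ and $\Delta=-B\sin\theta_a$. If $B=\infty$,
the limiting rejection probability is zero. Otherwise,
\[
SU_d=SW_2\cos\theta_a-|U_b|\sin\theta_a .
\]
This is negative if $\theta_a=\pi/2$. If $s=\tan\theta_a<\infty$, condition on a
value of $U_b$ with $|U_b|>z>1$. The density of $SU_d$ at $u>0$ is then
\[
\sqrt{1+s^2}\;\phi\big(u\sqrt{1+s^2}+s|U_b|\big)
\le\sqrt{1+s^2}\,e^{-s^2/2}\phi(u)\le\phi(u).
\]
Integrating over $(z',z]$ again gives $\lim E\omega_0\le\alpha$.

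Thus $\alpha_n=\sup_{c=0}E\omega_0$ has $\limsup\alpha_n\le\alpha$. The test
$\omega=\alpha\,\omega_0/\max(\alpha,\alpha_n)$ belongs to $\Omega_n$, and it
differs from $\omega_0$ by $o(1)$ uniformly.

\medskip\noindent\textbf{Its error.} Let $d=0$, so that $U_d\sim N(0,1)$. The
limiting event for $\cR_{a\times b}\cap\bR_d\cap\{\omega_0=0\}$ is contained in
$\{|U_b|>z,\ -z\le SU_d\le z'\}$. On this event $|U_b|>|U_d|$, so $S$ equals
\[
S'=\sgn(U_a)\sgn(U_b+U_d\sin\theta_a),
\]
where we set $\sgn0=1$. Both $W_1$ and $W_3+U_d\sin\theta_a$ are uncorrelated with
$U_d$. By joint normality, $S'$ is independent of $U_d$, so $S'U_d\sim N(0,1)$.
The limiting error is at most $\Phi(z')-\Phi(-z)=1-2\alpha$. This holds along every
sequence \eqref{e:seq} in $\Theta_0$, so $\limsup V_n\le1-2\alpha$. \qed

\end{document}
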